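# How Far Can a Model Look Ahead? An Exact Threshold for Generation and Its Conflict with Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive model can be trained to predict a token at a random future offset instead of the next token. Zhang et al. (2024) proposed this objective to give autoregressive models the classification ability of masked models, and suggested that classification and generation need not conflict. We determine exactly when such a model can still be used to generate. To each law $w$ of the offset we attach an explicit number $\Lambda(w)$. If $\Lambda(w)\le1$, then for every data distribution, any near-optimal model can be converted without further data into a near-optimal generator. If $\Lambda(w)>1$, this can be impossible even for a perfect model and unlimited computation. Excess pretraining loss $\varepsilon$ costs order $\varepsilon^{1/2}$ in log-perplexity below the threshold and, for bounded offsets, order $\varepsilon^{1/4}$ at it. Both exponents are optimal. The criterion forces the mean offset to be at most two, and for geometric and power-law offsets this is also sufficient. We then prove that reliable linear classification needs long lookahead. The two goals are therefore incompatible when the offset is hidden from the model. One bit of information about the offset reconciles them, at a price that is optimal up to a constant factor.

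## 1 Introduction

The two main forms of generative self-supervised learning (SSL) have different strengths. Autoregressive models tend to generate better, while masked models tend to give better features for classification. Zhang et al. (2024) traced the classification gap to the position of the target. When one context is paired with targets at many positions, the context–target co-occurrence graph is better connected. They proposed a *diversity-enhanced* autoregressive objective, whose target is drawn from the next $t$ tokens, and concluded that diversity can serve both tasks. Similar losses on an unordered bag of future tokens are now used in language model pretraining (Shao et al., 2025; Mahajan et al., 2025; Peng et al., 2026).

That analysis leaves open whether the modified objective still teaches the model to generate. Its optimum is a mixture of the laws of several future tokens, so sampling from it gives the wrong text. The next-token law might nevertheless be recoverable, since predictions at neighboring contexts constrain one another. The recovery problem is nonlinear, because the unknown law also determines how those contexts are weighted. Moreover, a trained model is accurate only on average, and its predictions need not be consistent with any distribution.

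In this paper we solve this problem for every law of the offset, with no assumption on the data or the architecture. Table 1 gives the answer.

**Table 1.** Optimal worst-case excess log-perplexity obtainable from a model with excess pretraining loss $\varepsilon$. Rates omit constants and a logarithm of the vocabulary size.

| Offset law | Example | Generation gap |
|---|---|---|
| $\Lambda=0$ | next token | at most $\varepsilon$ |
| $0<\Lambda<1$ | $w=(0.7,0.3)$ | $\varepsilon^{1/2}$ |
| $\Lambda=1$, bounded offset | $w=(2/3,1/3)$ | $\varepsilon^{1/4}$ |
| $\Lambda>1$ | $w=(0.6,0.4)$ | positive at $\varepsilon=0$ |
| uniform on $t\ge2$ tokens | diversity-enhanced objective | $\log t-O(1)$ at $\varepsilon=0$ |

Our contributions are the following.

- We prove that a lookahead objective supports generation if and only if $\Lambda(w)\le1$, and we find the optimal rates (Theorem 4.3). This is our main result.
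- We prove that long lookahead gives accurate linear classification on all data with short-range dependence within classes, while short lookahead can give features independent of the label (Theorems 4.1 and 4.2).
- We deduce that no hidden-offset objective serves both tasks, and we determine the price of serving both once the model is told something about the offset (Theorem 4.6).

## 2 Related Work

**Theory of Generative SSL.** Zhang et al. (2024) adapt the spectral analysis of HaoChen et al. (2021) to token prediction. Their classification bound needs a single target token to carry the label almost perfectly, and they compare spectra on one toy distribution. They prove no guarantee for the diversity-enhanced objective. Saunshi et al. (2021) and Wang (2026) give downstream guarantees under assumptions that link the task to the predicted token distribution.

**Recovering a Distribution from Predictions.** Liu et al. (2022) study parameter identifiability from masked prediction, and Li et al. (2024) give recovery bounds through approximate tensorization. Cai and Shi (2026) show that masked losses can be nearly blind to mode weights. Closest to our minimax formulation, Zhang, Li, Jiang and Song (2027) determine the coding redundancy achievable from a masked predictor for each distribution of mask sizes. These results concern predictors that know which position they predict. In our problem every context length is trained equally, and information is lost because positions are mixed.

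**Successor Features and Robust Control.** For a geometric offset, the optimal predictor is a successor feature of the token process (Dayan, 1993; Barreto et al., 2017). If the tokens form a first-order Markov chain, it determines the chain at every discount factor (see Wiltzer et al., 2024, Appendix F). Letcher et al. (2026) recover dynamics by inverting the Bellman equation under rank conditions, and our decoder for geometric offsets uses the same idea. We show that for general processes, recovery is guaranteed exactly up to discount $1/2$. Our comparison lemma is related to the simulation lemma of Kearns and Singh (2002). Our criterion resembles the $\ell_1$ small-gain condition of robust control (Dahleh and Ohta, 1988).

## 3 Mathematical Formulation

### 3.1 Pretraining Objectives

Let $\mathcal V$ be a vocabulary of size $V\ge2$. A *language* $p$ assigns a next-token distribution $p(x)=p(\cdot\mid x)$ to each finite string $x$. It generates an infinite text $X_1,X_2,\dots$. We write $p_j(x)$ for the law of the $j$-th token after $x$. Logarithms are natural.

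An *offset law* $w=(w_1,w_2,\dots)$ is the law of a positive integer $J$. Fix a context limit $n$ and let $K$ be uniform on $\{0,\dots,n-1\}$, with $K$, $J$ and the text independent. The *lookahead objective* is to predict $X_{K+J}$ from $X_{\le K}$ under log loss. Next-token prediction is the case $w_1=1$. Equation (3) of Zhang et al. (2024) is the case of $w$ uniform on $\{1,\dots,t\}$.

A *model* $q$ is any map from strings to distributions on $\mathcal V$. The optimal model and the excess loss are

$$
q_p(x)=\sum_{j\ge1}w_jp_j(x),\qquad
\mathcal E_n(p,q)=\mathbb E\,\mathrm{KL}\big(q_p(X_{\le K})\,\|\,q(X_{\le K})\big).
$$

We sometimes also give the model a *hint* $S$. This is a finite random variable correlated with $J$, such that $(S,J)$ is independent of $K$ and the text. The model then takes $(x,S)$ as input, $w$ is replaced by the law of $J$ given $S$, and the excess loss is averaged over $S$. There is no hint unless we say so.

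### 3.2 Revisiting Objectives through Generating Functions

For $m\ge0$ define

$$
W_m(z)=\sum_{l\ge0}w_{l+m+1}z^l .
$$

Consider the choice of the token at offset $l+1$. It affects the target directly with weight $w_{l+1}$. It also affects the token $m$ places later, which is the target with weight $w_{l+m+1}$. Thus $W_0$ describes the direct signal, and $W_1,W_2,\dots$ describe its echoes.

If $w_1>0$, we expand the ratios as formal power series and set

$$
C_m(z)=\frac{W_m(z)}{W_0(z)}=\sum_{l\ge0}c_{m,l}z^l,
\qquad
\boxed{\ \Lambda(w)=\sum_{m\ge1}\sum_{l\ge0}|c_{m,l}|\ }
$$

If $w_1=0$, we set $\Lambda(w)=\infty$.

### 3.3 Downstream Tasks

**Linear Classification.** We use the spectral framework of Zhang et al. (2024). Let $\tilde X$ be the model's input and $X^+=X_{K+J}$ its target. The normalized co-occurrence matrix has entries

$$
\bar A_{x,a}=\frac{\Pr(\tilde X=x,X^+=a)}{\sqrt{\Pr(\tilde X=x)\Pr(X^+=a)}}.
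$$

Let $F$ and $F'$ minimize $\|\bar A-FF'^\top\|_F$ over matrices with $d$ columns. The *spectral features* are $f(x)=F_x/\sqrt{\Pr(\tilde X=x)}$. For a uniform label $Y\in\{\pm1\}$, the probe error is

$$
\mathrm{Err}(f)=\inf_v\Pr\big(Y\langle v,f(\tilde X)\rangle\le0\big).
$$

**Content Generation.** The excess log-perplexity of a generator $\hat p$ is

$$
\mathcal G_n(p,\hat p)=\mathbb E\,\mathrm{KL}\big(p(X_{\le K})\,\|\,\hat p(X_{\le K})\big).
$$

A *decoder* $\mathsf D$ turns a model into a generator. It knows the objective, $V$, $n$ and $\varepsilon$. It may query the model anywhere and use unlimited computation, but it receives no training data. Define

$$
\mathrm{Gap}_V(\varepsilon)=\limsup_{n\to\infty}\ \inf_{\mathsf D}\ \sup_{p,q:\ \mathcal E_n(p,q)\le\varepsilon}\mathcal G_n\big(p,\mathsf D(q)\big).
$$

We call $w$ **generative** if $\mathrm{Gap}_V(\varepsilon)\to0$ as $\varepsilon\to0$ for every $V$.

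## 4 A Theoretical Comparison of Lookahead Objectives

All proofs are in Appendix A.

### 4.1 Generalization on Linear Classification

We say that a labeled language has *range* $R\ge1$ if there are laws $\mu_{+1},\mu_{-1}$ with two properties:

- every token has law $\mu_Y$ given $Y$;
- $X_{k+j}$ has law $\mu_Y$ given $(Y,X_{\le k})$ whenever $j>R$.

Dependence at shorter distances is arbitrary. The *strength* of the label is $\lambda=\mathbb E\big[\mathbb E[Y\mid X_1]^2\big]$. Small $\lambda$ means that one token says little about the label.

**Theorem 4.1.** *Consider any objective, with or without a hint, and let $\omega^2=\mathbb E[\Pr(J\le R\mid S)^2]$. For every language of range $R$ and strength $\lambda>0$, spectral features of any dimension $d\ge2$ satisfy*

$$
\mathrm{Err}(f)\le\frac{4\omega^2}{\lambda}+O\!\left(\frac{R\log n}{\lambda n}\right).
$$

For the uniform window, the first term is at most $4R^2/(\lambda t^2)$, whatever the vocabulary size. This confirms the classification benefit that Zhang et al. (2024) predicted. The next theorem shows that long lookahead is also necessary.

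**Theorem 4.2.** *For all $R,d\ge2$ and $\lambda\in(0,1)$, there is a language of range $R$ and strength $\lambda$ with the following property. If $R$ divides $n$ and the objective satisfies*

$$
\nu_R^2:=\frac1R\sum_{i=0}^{R-1}\mathbb E\big[\Pr(J\le i\mid S)^2\big]>\lambda,
$$

*then its $d$-dimensional spectral features are independent of $Y$. The condition on $\nu_R$ holds whenever $\mathbb EJ<R(1-\sqrt\lambda)$.*

### 4.2 Generalization on Content Generation

We now ask how much lookahead generation can tolerate.

**Theorem 4.3 (Main theorem).** *An offset law $w$ is generative if and only if $\Lambda(w)\le1$. More precisely, there are positive constants $c,C,V_0$, depending only on $w$, such that the following hold for all sufficiently small $\varepsilon>0$.*

1. *If $\Lambda<1$, then for every $V$,*
$$
\mathrm{Gap}_V(\varepsilon)\le\frac{63\sqrt\varepsilon\,\log V}{1-\Lambda}.
$$
*If also $\Lambda>0$, then $\mathrm{Gap}_V(\varepsilon)\ge c\sqrt\varepsilon$ for $V\ge V_0$.*

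2. *If $\Lambda=1$, then $\mathrm{Gap}_V(\varepsilon)\le C\varepsilon^{1/4}\log V$, except that for the single law $w_j=2^{-j}$ the bound is $C\sqrt{V/\log(1/\varepsilon)}\,\log V$. If $w$ has finite support, then $\mathrm{Gap}_V(\varepsilon)\ge c\varepsilon^{1/4}$ for $V\ge C\log(1/\varepsilon)$.*

3. *If $\Lambda>1$, then $\mathrm{Gap}_V(0)\ge c$ for $V\ge V_0$.*

**Below the threshold.** At each context, the decoder looks for a continuation law whose lookahead predictions match the model along its own trajectories. We compare this candidate with the truth through the transitions that they have in common. Along those transitions, both agree with the model. Dividing by $W_0$ then bounds the next-token error by the model's error plus echoes of total weight $\Lambda$.

**Above the threshold.** Here the echoes can cancel the signal exactly. Take $w=(0.6,0.4)$, and let $\zeta$ be a sign that a generator needs to know. At steps $k=0,1,\dots$ toss a fair coin. On tails, emit a neutral token. On heads, emit $(-1)^k\zeta$ followed by its negation, and end the block. Before step $k$, the expected sign of the target is

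$$
(-1)^k\zeta\left[\tfrac12(0.6-0.4)-\tfrac14\cdot0.4\right]=0 .
$$

The optimal prediction therefore ignores $\zeta$, although the next token has most of the weight. The proof builds such a cancellation for every $w$ with $\Lambda(w)>1$.

The criterion is easy to evaluate for the usual offset laws.

**Corollary 4.4.**

1. *Every generative law has $\mathbb EJ\le2$ and $w_1\ge1/2$.*
2. *If all $w_j$ are positive and $w_{j+1}/w_j$ is nondecreasing, then $\Lambda=\mathbb EJ-1$. Such a law is generative if and only if $\mathbb EJ\le2$. This covers all power laws, and it shows that $w_j=(1-\gamma)\gamma^{j-1}$ is generative if and only if $\gamma\le1/2$.*
3. *The law with weight $1-a$ at offset $1$ and weight $a$ at offset $t\ge2$ is generative if and only if $a\le1/(t+1)$.*

Geometric laws thus reach the largest possible mean offset. They also have a simple decoder. Compute

$$
\tilde p(x)\in\arg\min_{u}\Big\|(1-\gamma)u+\gamma\sum_a u(a)\,q(xa)-q(x)\Big\|_1 \tag{1}
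$$

over distributions $u$, and mix the result with a little uniform noise. This takes $V+1$ model calls and one linear program per token. It attains the rate $\sqrt\varepsilon$ for every $\gamma<1/2$.

For the diversity-enhanced objective we can also measure the size of the failure.

**Proposition 4.5.** *If $w$ is uniform on $\{1,\dots,t\}$ and $V\ge t\ge2$, then*

$$
\frac{\log t!}{t+1}\le\mathrm{Gap}_V(0)\le\log t .
$$

In the worst case, perplexity is inflated by a factor of order $t$. No decoder improves on the raw model output by more than a constant factor.

### 4.3 Discussion

Classification needs a mean offset comparable to the range of local dependence, while generation needs a mean offset of at most two. The next theorem states this conflict and what it costs to remove it.

**Theorem 4.6.** *Fix $\lambda\in(0,1)$ and $d\ge2$.*

1. *(No hint.) Let $R>2/(1-\sqrt\lambda)$, and let $n\to\infty$ along multiples of $R$. There is one language of range $R$ and strength $\lambda$ on which every generative law has $\mathrm{Err}(f)\ge1/2$. On the same language, the uniform window has $\mathrm{Err}(f)\le4R^2/(\lambda t^2)+o(1)$.*
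2. *(Any hint.) Suppose that for some even $n$, an objective has $\mathrm{Err}(f)<1/2$ on all languages of range $2$ and strength $\lambda$. Then $\mathrm{Gap}_V(\varepsilon)\ge\frac14\min\{1,\varepsilon/\lambda\}$.*
3. *(One bit.) For every $R$ and $\rho\in(0,1)$, some objective with a one-bit hint has $\mathrm{Err}(f)\le\rho+o(1)$ on all languages of range $R$ and strength $\lambda$, and has $\mathrm{Gap}_V(\varepsilon)\le8\varepsilon/(\rho\lambda)$.*

At fixed classification accuracy, learning labels of strength $\lambda$ therefore multiplies the generation gap by $\Theta(1/\lambda)$. The objective in part 3 mixes next-token prediction with a long window, and tells the model which of the two it is solving.

This separates two versions of the proposal of Zhang et al. (2024). Their objective and their co-occurrence analysis hide the offset, and that version is not generative for any $t\ge2$. Their implementation uses two-stream attention, which reveals the target position. It corresponds to the hint $S=J$, for which $\omega^2\le R/t$ and $\mathrm{Gap}_V(\varepsilon)\le t\varepsilon$. The position input is what preserves generation.

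## 5 Conclusion

We have characterized the lookahead objectives from which a generator can always be recovered, and shown that none of them looks far enough ahead to classify reliably. The results concern population losses and worst-case languages. Particular languages can be decodable beyond the threshold, and the classification results are stated for spectral features of fixed dimension. Natural next problems are an efficient decoder for non-geometric laws and the exact criterion for several offset laws trained together.

## Appendix A Proofs

### A.1 Proof of Theorem 4.1

In orthonormal coordinates, $\bar A$ is the operator $Ag=\mathbb E[g(X^+)\mid\tilde X]$ between the $L^2$ spaces of the target and the input. By the Eckart–Young theorem, $FF'^\top$ represents a rank-$d$ truncation $A_d$ of a singular value decomposition of $A$. Every function in the range of $A_d$ is linear in $f$.

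The target has the same law as $X_1$. Put $u(a)=\mathbb E[Y\mid X_1=a]/\sqrt\lambda$ and $\bar Y=\mathbb E[Y\mid\tilde X]$. Then $u$ has mean zero and norm one. Since $Y$ is a uniform sign,

$$
\mathbb E[g(X_1)\mid Y]=\mathbb Eg+\sqrt\lambda\,\langle g,u\rangle Y .
$$

The range condition now gives

$$
Ag=\mathbb Eg+\sqrt\lambda\,\langle g,u\rangle\bar Y+Ng,
$$

where

$$
Ng=\sum_{j\le R}\Pr(J=j\mid S)\,\mathbb E\big[g(X_{K+j})-\mathbb E[g(X_1)\mid Y]\ \big|\ X_{\le K}\big].
$$

Each conditional expectation in this sum has norm at most $\|g\|$. The triangle inequality for each value of $S$ gives $\|N\|\le\omega$.

Since $A-N$ has rank at most two, the third singular value of $A$ is at most $\omega$. Hence $\|A-A_d\|\le\omega$ and $\|A_du-\sqrt\lambda\,\bar Y\|\le2\omega$. Therefore

$$
\mathrm{Err}(f)\le\mathbb E\big(Y-A_du/\sqrt\lambda\big)^2\le\mathbb E(Y-\bar Y)^2+4\omega^2/\lambda .
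$$

Given $Y$, the variables $u(X_i)$ have mean $\sqrt\lambda\,Y$ and are uncorrelated at distances above $R$. For $k\ge1$, the estimator $(k\sqrt\lambda)^{-1}\sum_{i\le k}u(X_i)$ thus has squared error at most $(2R+1)/(\lambda k)$. Averaging over $K$, with error one at $K=0$, gives $\mathbb E(Y-\bar Y)^2=O(R\log n/(\lambda n))$. ∎

### A.2 Proof of Theorem 4.2

Let $X_k=(U_k,Z_k)$. Given $Y$, the $U_k$ are independent signs of mean $\sqrt\lambda\,Y$. The sequence $Z$ is independent of $(Y,U)$. It is constant on consecutive blocks of length $R$, with independent uniform values in $\{1,\dots,d\}$. This language has range $R$ and strength $\lambda$.

Let $I=(-K)\bmod R$ be the number of tokens left in the current block. It is uniform on $\{0,\dots,R-1\}$. Put $h=\Pr(J\le I\mid K,S)$, so that $\mathbb Eh^2=\nu_R^2$.

Let $\phi_1,\dots,\phi_{d-1}$ be orthonormal mean-zero functions of the $Z$-coordinate, and let $u$ be the $U$-coordinate. The functions $1,\phi_i,u,u\phi_i$ form an orthonormal basis, and

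$$
A1=1,\qquad A\phi_i=h\,\phi_i(Z_K),\qquad Au=\sqrt\lambda\,\bar Y,\qquad A(u\phi_i)=\sqrt\lambda\,\bar Y h\,\phi_i(Z_K).
$$

Here $h=0$ when $K=0$. Given $(K,S)$, the variable $\bar Y$ has mean zero and is independent of $Z$. These images are therefore orthogonal.

The singular values are thus $1$, then $\nu_R$ with multiplicity $d-1$, then values at most $\sqrt\lambda$. If $\nu_R^2>\lambda$, the range of $A_d$ is the $d$-dimensional span of $1$ and the functions $h\phi_i(Z_K)$. The $d$ coordinates of $f$ must span exactly this space. Hence $f$ is a function of $(K,S,Z_K)$, which is independent of $Y$.

Finally, $\nu_R\ge\mathbb Eh=1-\frac1R\sum_{i=0}^{R-1}\Pr(J>i)\ge1-\mathbb EJ/R$. ∎

### A.3 Proof of Theorem 4.3: Upper Bounds

We need three lemmas. Define

$$
\psi_l=\sum_{m\ge1}|c_{m,l}|,\qquad \Psi(z)=\sum_{l\ge0}\psi_lz^l,\qquad B(z)=\frac{1+z\Psi(z)}{w_1}.
$$

Then $\Psi(1)=\Lambda$.

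**Lemma A.1.** *If $\Lambda<\infty$, then $w_1\ge1/(1+\Lambda)$ and $\mathbb EJ\le1+\Lambda$. The coefficients of $1/W_0$ are bounded in absolute value by those of $B$. If $\Lambda\le1$, then $B(1)\le4$.*

*Proof.* Since $c_{m,0}=w_{m+1}/w_1$, we have $(1-w_1)/w_1=\psi_0\le\Lambda$. Evaluating $W_0C_m=W_m$ at $1$ gives $C_m(1)=\Pr(J>m)$. Summing over $m\ge1$ gives $\mathbb EJ-1\le\Lambda$. Finally, $W_0=w_1+zW_1$ implies

$$
1/W_0=(1-zC_1)/w_1, \tag{2}
$$

and $B(1)=(1+\Lambda)/w_1\le(1+\Lambda)^2$. ∎

For a bounded scalar or vector function $g$ on strings, write $(T_pg)(x)=\sum_ap(a\mid x)g(xa)$.

**Lemma A.2 (Comparison of two languages).** *Let $\Lambda<\infty$. For languages $p,p'$ define*

$$
\delta(x)=\|p(x)-p'(x)\|_1,\qquad \delta_w(x)=\|q_p(x)-q_{p'}(x)\|_1,
$$

$$
(Mg)(x)=\sum_a\min\{p(a\mid x),p'(a\mid x)\}\,g(xa).
$$

*Then, at every string,*

$$
\delta\le\Psi(M)\delta+B(M)\delta_w,\qquad\qquad \sum_{l\ge0}M^l\delta\le2. \tag{3}
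$$

*Proof.* The operator $M$ is positive and has norm at most one in the supremum norm. We may therefore substitute it into power series with absolutely summable coefficients, and this substitution respects products.

Put $s_j=p_j-p'_j$ and $b_0=s_1$. For $j\ge1$ put

$$
b_j(x)=\sum_a\big(p(a\mid x)-p'(a\mid x)\big)_+\,p_j(xa)-\sum_a\big(p'(a\mid x)-p(a\mid x)\big)_+\,p'_j(xa).
$$

Each of the two sums is a nonnegative vector of mass $\delta(x)/2$. Hence $\|b_j\|_1\le\delta$ for all $j\ge0$.

From $p_{j+1}=T_pp_j$ and $p'_{j+1}=T_{p'}p'_j$ we obtain $s_{j+1}=Ms_j+b_j$. Thus $s_j=\sum_{m<j}M^{j-1-m}b_m$, and

$$
q_p-q_{p'}=\sum_jw_js_j=\sum_{m\ge0}W_m(M)\,b_m .
$$

The rearrangement is valid because $\mathbb EJ<\infty$. Applying $(1/W_0)(M)$ gives

$$
b_0=(1/W_0)(M)\,(q_p-q_{p'})-\sum_{m\ge1}C_m(M)\,b_m .
$$

Take $\ell_1$ norms, and use Lemma A.1 and $\|M^lb\|_1\le M^l\|b\|_1$. This proves the first inequality. For the second, note that $\delta=2(1-M1)$, so the sum telescopes. ∎

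Write $\|g\|_n^2=\mathbb E\,g(X_{\le K})^2$, where the text is drawn from the true language $p$.

**Lemma A.3 (From total variation to perplexity).** *Let $\tau=\frac12\|p-\tilde p\|_1$, and suppose that $\|\tau\|_n\le\alpha$ with $\alpha>0$. From $\tilde p$ and $\alpha$ one can construct $\hat p$ with $\mathcal G_n(p,\hat p)\le7\alpha\log V$.*

*Proof.* If $\alpha>1/2$, take $\hat p$ uniform. Otherwise take $\hat p=(1-\alpha)\tilde p+\alpha/V$.

At each string there are distributions $u,v$ with $p=(1-\tau)u+\tau v$ and $\tilde p\ge(1-\tau)u$. The log-sum inequality, applied to each token, gives

$$
\mathrm{KL}(p\|\hat p)\le(1-\tau)\log\frac1{1-\alpha}+\tau\log\frac{\tau V}{\alpha}\le2\alpha+\tau\log V+\frac{\tau^2}{\alpha}.
$$

The average is at most $\alpha(3+\log V)\le7\alpha\log V$. ∎

**Step 1: a stability inequality.** Assume that $\Lambda\le1$ and $\psi_0<1$. We find a number $\beta$ and a polynomial $G$ with nonnegative coefficients such that all pairs of languages satisfy

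$$
\delta\le\beta+G(M)\delta_w. \tag{4}
$$

Iterating (3) gives, for every $i\ge1$,

$$
\delta\le\Psi(M)^i\delta+\sum_{j<i}\Psi(M)^jB(M)\delta_w. \tag{5}
$$

Suppose first that $\Lambda<1$. The first term is at most $2\Lambda^i$, so we may let $i\to\infty$. The resulting series $B/(1-\Psi)$ has coefficient sum at most $4/(1-\Lambda)$. Since $\delta_w\le2$, it can be truncated at an arbitrarily small additive cost. This gives (4) with

$$
\beta=\sqrt\varepsilon,\qquad G(1)\le\frac4{1-\Lambda}.
$$

Suppose next that $\Lambda=1$, so that $(\psi_l)$ is a probability distribution. The coefficient of $z^l$ in $\sum_{i\ge0}\Psi^i$ is the expected number of visits to $l$ by a random walk with this step law. The walk never moves left, so this number is at most $1/(1-\psi_0)$. The second inequality in (3) yields

$$
\sum_{i\ge0}\Psi(M)^i\delta\le\frac2{1-\psi_0}.
$$

Average (5) over $i=1,\dots,N$, with $N=\lceil\varepsilon^{-1/4}\rceil$, and truncate as before. This gives (4) with

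$$
\beta=\frac3{N(1-\psi_0)},\qquad G(1)\le4N .
$$

In both cases, the degree $H$ of $G$ depends only on $w$ and $\varepsilon$.

**Step 2: the decoder.** For a candidate language $p'$ put

$$
r_{p'}(x)=\|q_{p'}(x)-q(x)\|_1,\qquad D_x(p')=\big(G(T_{p'})\,r_{p'}\big)(x).
$$

The set of languages is a compact product of simplices, and $D_x$ is continuous on it. For each $x$, choose a minimizer $p^x$ of $D_x$ and set $\tilde p(x)=p^x(x)$. This uses only $q$, $w$ and $\varepsilon$.

Apply (4) to the pair $(p,p^x)$ at the string $x$. We have $\delta_w\le r_p+r_{p^x}$. On nonnegative functions, $M^l$ is bounded by both $T_p^l$ and $T_{p^x}^l$. Therefore

$$
2\tau(x)\le\beta+D_x(p)+D_x(p^x)\le\beta+2D_x(p). \tag{6}
$$

Pinsker's inequality gives $\|r_p\|_n^2\le2\varepsilon$. By Jensen's inequality and $r_p\le2$, for $l\le H$ and $n\ge2H/\varepsilon$,

$$
\|T_p^lr_p\|_n^2\le\frac1n\sum_{k<n}\mathbb E\,r_p(X_{\le k+l})^2\le2\varepsilon+\frac{4l}n\le4\varepsilon. \tag{7}
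$$

Together, (6) and (7) give $\|\tau\|_n\le\beta/2+2G(1)\sqrt\varepsilon$. This is at most $9\sqrt\varepsilon/(1-\Lambda)$ when $\Lambda<1$, and it is $O(\varepsilon^{1/4})$ when $\Lambda=1$. Lemma A.3 gives the stated bounds.

**Step 3: geometric laws and the remaining case.** The case left is $\Lambda=\psi_0=1$. Then $w_1=1/2$ and $C_1$ is constant. So $w_{j+1}$ is a fixed multiple of $w_j$, which forces $w_j=2^{-j}$.

We analyze decoder (1) for all $\gamma\le1/2$. Let $Q_x$ be the column-stochastic matrix whose column $a$ is $(1-\gamma)e_a+\gamma q(xa)$. Since $q_p=(1-\gamma)p+\gamma T_pq_p$,

$$
\|Q_xp(x)-q(x)\|_1\le\bar r(x),\qquad\text{where }\bar r=r_p+\gamma T_pr_p .
$$

As in (7), $\|\bar r\|_n\le3\sqrt\varepsilon$ for large $n$. Put $v=p(x)-\tilde p(x)$. Minimality in (1) and the triangle inequality give

$$
2\bar r(x)\ge\|Q_xv\|_1\ge\sum_a\big(2(Q_x)_{aa}-1\big)|v_a|=\sum_a\big(1-2\gamma+2\gamma\,q(a\mid xa)\big)|v_a| .
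$$

For $\gamma<1/2$ this yields $\|\tau\|_n\le3\sqrt\varepsilon/(1-2\gamma)$, as claimed after (1).

Now let $\gamma=1/2$. Since $\tau=\sum_a(v_a)_+$ and $(v_a)_+\le p(a\mid x)$, every $s>0$ gives

$$
\tau(x)\le\frac{2\bar r(x)}s+\sum_ap(a\mid x)\,\mathbf 1\{q(a\mid xa)<s\}.
$$

The average of the last sum is the probability that $q(X_k\mid X_{\le k})<s$, for $k$ uniform on $\{1,\dots,n\}$.

Let $E_k$ be the event that the token $X_k$ occurs again within the next $h$ positions. For each token value, the positions at which $E_k$ fails are more than $h$ apart. So $E_k$ fails for at most $V(n/h+1)$ indices $k\le n$. On the other hand, when $q(X_k\mid X_{\le k})<s$,

$$
\Pr(E_k\mid X_{\le k})\le2^hq_p(X_k\mid X_{\le k})\le2^h\big(s+r_p(X_{\le k})\big).
$$

Hence, for large $n$,

$$
\|\tau\|_n^2\le\mathbb E\,\tau(X_{\le K})\le\frac{6\sqrt\varepsilon}s+\frac Vh+\frac Vn+2^h(s+2\sqrt\varepsilon).
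$$

Take $s=\varepsilon^{1/4}$ and $h=\lfloor\frac18\log_2(1/\varepsilon)\rfloor$. The right side is $O(V/\log(1/\varepsilon))$, and Lemma A.3 completes the proof. ∎

### A.4 Proof of Theorem 4.3: Lower Bounds

We use the standard information bound on redundancy (see Merhav and Feder, 1995). Suppose that one model $q$ satisfies $\mathcal E_n(p_\sigma,q)\le\varepsilon$ for all $n$ and all languages in a family $(p_\sigma)$. A decoder then outputs the same $\hat p$ for every $\sigma$.

By the chain rule, $n\mathcal G_n(p_\sigma,\hat p)$ is the KL divergence between the two laws of $X_{\le n}$. For random $\sigma$, its mean is at least $I(\sigma;X_{\le n})$. Thus

$$
\mathrm{Gap}_V(\varepsilon)\ge\limsup_{n\to\infty}\frac1nI(\sigma;X_{\le n}). \tag{8}
$$

Such a bound also holds for every larger vocabulary.

If $w_1=0$, let the $i$-th block of the text be $(\xi_i,\sigma_i\xi_i)$, where the $\xi_i$ are independent uniform signs. The uniform model is optimal for every sign sequence $\sigma$. Taking the $\sigma_i$ independent and uniform in (8) gives $\mathrm{Gap}_2(0)\ge\frac12\log2$.

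From now on, assume that $0<w_1<1$, and fix $j_0\ge2$ with $w_{j_0}>0$.

**Lemma A.4 (Cancellation).** *Let $m_0,L\ge1$ be integers. Let $\theta\in(0,1)$ satisfy $\sum_l|c_{m,l}|\theta^l<\infty$ for $1\le m\le m_0$. Put*

$$
\Gamma=\sum_{m=1}^{m_0}\ \sum_{r\in\mathbb Z_L}\Big|\sum_{l\equiv r\ (\mathrm{mod}\ L)}c_{m,l}\theta^l\Big|,\qquad
\kappa=(1-\Gamma)_+,\qquad
\varepsilon_*=\frac{j_0(1-\theta)^2\kappa^2}{\theta^{j_0}\min\{w_1,w_{j_0}\}} .
$$

*Then, for $V\ge2(m_0L+j_0)$,*

$$
\mathrm{Gap}_V(\varepsilon_*)\ge\frac{(1-\theta)\log2}{m_0+2}.
$$

*Proof.* **The languages.** A token consists of a letter and a sign. The letters are $(m,r)$ for $1\le m\le m_0$ and $r\in\mathbb Z_L$, together with *padding letters* $(0,r)$ for $r\in\mathbb Z_{j_0}$. Let $e_{m,r}$ be the corresponding unit vectors, with the second index reduced modulo $L$ or $j_0$.

A distribution on tokens is determined by its letter marginal and its *bias vector*, whose entry at a letter $\ell$ is $\Pr(\ell,+)-\Pr(\ell,-)$. For $k\ge0$ define

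$$
v_{0,k}=\frac1{\Gamma+\kappa}\Big(\kappa\,e_{0,k}-\sum_{m=1}^{m_0}\sum_{l\ge0}c_{m,l}\theta^l\,e_{m,k+l}\Big),
\qquad
v_{m,k}=\frac{e_{m,k}}{\Gamma+\kappa}\quad(1\le m\le m_0).
$$

We have $\|v_{0,k}\|_1=1$ and $\Gamma+\kappa\ge1$.

For a sign sequence $\sigma$, the language $p_\sigma$ is a concatenation of independent blocks. Block $i$ is generated as follows.

1. *Key.* Emit the letter $(0,0)$ with a uniform sign $\xi$. Put $\zeta=\sigma_i\xi$.
2. *Wait or exit.* At steps $k=0,1,\dots$, wait with probability $\theta$ and exit otherwise.
   - To wait, emit a uniform padding letter other than $(0,k)$, with a uniform sign.
   - To exit, emit the letter $\ell$ with probability $|v_{0,k}(\ell)|$, with sign $\zeta\operatorname{sgn}v_{0,k}(\ell)$.
3. *Tail.* After an exit at step $k$, emit the letters $(1,k),\dots,(m_0,k)$, with independent signs of mean $\zeta/(\Gamma+\kappa)$. This ends the block.

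Exit letters differ from waiting letters at the same step, so every prefix can be parsed without knowing $\sigma$. The law of the future letters depends only on this parse. Given an exit at step $k$, the token $m$ places after the exit has bias $\zeta v_{m,k}$, for $0\le m\le m_0$.

**The optimal predictions.** Tokens in a block whose key is not yet visible have uniform signs given their letters, so they contribute no bias. After an exit, $\zeta$ can be read from the exit token. Therefore $q_{p_\sigma}$ is given by a rule that does not involve $\sigma$, except possibly for its bias at contexts just before a wait-or-exit step.

Just before step $k$, the exit occurs at step $k+l$ with probability $(1-\theta)\theta^l$. The bias of $q_{p_\sigma}$ is therefore

$$
\zeta(1-\theta)\sum_{l\ge0}\theta^l\sum_{m=0}^{m_0}w_{l+m+1}\,v_{m,k+l}. \tag{9}
$$

For each $1\le m\le m_0$, the identity $W_0C_m=W_m$ gives

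$$
\sum_{l\ge0}\theta^lw_{l+1}\sum_{l'\ge0}c_{m,l'}\theta^{l'}e_{m,k+l+l'}=\sum_{l\ge0}\theta^lw_{l+m+1}\,e_{m,k+l},
$$

with absolute convergence. So all non-padding terms in (9) cancel. What remains is supported on padding letters and has $\ell_1$ norm at most $(1-\theta)\kappa$.

Let $q$ be the optimal prediction with this remaining bias set to zero, and let $q$ be uniform at strings that no $p_\sigma$ produces. Then $q$ does not depend on $\sigma$.

Steps $k$ and $k+j_0-1$ exclude different padding letters from waiting. Hence, just before step $k$, each padding letter has target probability at least $\theta^{j_0}\min\{w_1,w_{j_0}\}/j_0$. Bounding KL by $\chi^2$ gives

$$
\mathrm{KL}(q_{p_\sigma}\|q)\le\sum_\ell\frac{\mathrm{bias}(\ell)^2}{\Pr(\ell)}\le\varepsilon_*
$$

at these contexts. At all other contexts produced by $p_\sigma$, the divergence is zero.

**The information.** Let the $\sigma_i$ be independent and uniform. The key and the exit token of block $i$ determine $\sigma_i$. Hence $I(\sigma;X_{\le n})$ is at least $\log2$ times the expected number of exits among the first $n$ tokens.

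The block lengths are independent and identically distributed, with mean

$$
m_0+1+\frac1{1-\theta}\le\frac{m_0+2}{1-\theta}.
$$

The elementary renewal theorem and (8) finish the proof. ∎

To apply the lemma, we use the following consequence of the triangle inequality:

$$
\Gamma\ge\sum_{m=1}^{m_0}\sum_{l\ge0}|c_{m,l}|\theta^l-2\sum_{m=1}^{m_0}\sum_{l\ge L}|c_{m,l}|\theta^l . \tag{10}
$$

**Case $\Lambda>1$.** We claim that $m_0$ and $\theta<1$ can be chosen so that the first sum in (10) is finite and larger than one.

If $W_0$ has no zero in the open unit disc, every $C_m$ is analytic there. The claim then follows by monotone convergence as $m_0\to\infty$ and $\theta\uparrow1$.

Otherwise, let $r_0\in(0,1)$ be the smallest modulus of a zero of $W_0$. By (2), $C_1$ is analytic in $|z|<r_0$ and has a pole on $|z|=r_0$. Thus $\sum_l|c_{1,l}|\theta^l$ is finite for $\theta<r_0$ and tends to infinity as $\theta\uparrow r_0$. This proves the claim with $m_0=1$.

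For large $L$, (10) now gives $\Gamma>1$. Then $\kappa=0$ and $\varepsilon_*=0$, which proves part 3.

**Case $0<\Lambda<1$.** Take $m_0=L=1$ and $1-\theta=c'\sqrt\varepsilon$. Since $\kappa\le1$, we have $\varepsilon_*\le\varepsilon$ for a small constant $c'$ depending on $w$. This proves the lower bound in part 1.

**Case $\Lambda=1$, with support in $\{1,\dots,t\}$.** Take $m_0=t-1$. Each $C_m$ is a rational function that is bounded on the open unit disc. It has no pole in the closed disc, so its coefficients decay exponentially.

Take $1-\theta=c'\varepsilon^{1/4}$, and let $L$ be a sufficiently large multiple of $\log(1/\varepsilon)$. Then (10) gives

$$
\kappa\le\Psi'(1)(1-\theta)+2\sum_{l\ge L}\psi_l=O(1-\theta).
$$

Hence $\varepsilon_*=O((1-\theta)^4)\le\varepsilon$ for small $c'$. This proves the lower bound in part 2 and completes the proof of Theorem 4.3. ∎

### A.5 Proofs of Corollary 4.4 and Proposition 4.5

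*Proof of Corollary 4.4.* Part 1 follows from Theorem 4.3 and Lemma A.1.

For part 2 we show that $c_{m,l}\ge0$ by induction on $l$, following the argument of Kaluza (1928). The case $l=0$ is clear. Using $\sum_{i\le l}c_{m,i}w_{l-i+1}=w_{l+m+1}$ and the monotonicity of the ratios,

$$
w_1c_{m,l+1}=w_{l+m+2}-\sum_{i\le l}c_{m,i}w_{l-i+2}\ge w_{l+m+2}-\frac{w_{l+2}}{w_{l+1}}\,w_{l+m+1}\ge0 .
$$

Summing the coefficients in $W_0C_m=W_m$ now gives $\sum_l|c_{m,l}|=\Pr(J>m)$. Therefore $\Lambda=\mathbb EJ-1$.

For part 3, we have $W_0=1-a+az^{t-1}$ and $W_m=az^{t-1-m}$ for $1\le m<t$. Hence $\Lambda=(t-1)a/(1-2a)$ if $a<1/2$, and $\Lambda=\infty$ otherwise. ∎

*Proof of Proposition 4.5.* For the upper bound, take $\hat p=q$. At zero excess loss, $q=q_p\ge p/t$ at every context that occurs, so $\mathrm{KL}(p\|q)\le\log t$.

For the lower bound, let $\mathcal V=\mathbb Z_t$, and let each $\sigma_i$ be a bijection from $\{1,\dots,t\}$ to $\mathbb Z_t$. Block $i$ is

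$$
\big(\xi_i,\ \xi_i+\sigma_i(1),\ \dots,\ \xi_i+\sigma_i(t)\big),
$$

where the keys $\xi_i$ are independent and uniform.

Once a key is visible, the window covers the rest of its block. That remainder consists of the symbols not yet used since the key. Each token in a later block is uniform. So one model is optimal for every $\sigma$.

A complete block determines $\sigma_i$. Taking the $\sigma_i$ independent and uniform in (8) gives $\log(t!)/(t+1)$. ∎

### A.6 Proof of Theorem 4.6

*Part 1.* A generative law has $\mathbb EJ\le2<R(1-\sqrt\lambda)$. Apply Theorem 4.2, whose language does not depend on the objective. The bound for the uniform window is Theorem 4.1.

*Part 2.* Put $\eta=\mathbb E[\Pr(J=1\mid S)^2]$. Since $\nu_2^2=\eta/2$, Theorem 4.2 forces $\eta\le2\lambda$.

Let $b=\min\{1,\sqrt{\varepsilon/\lambda}\}$. Let block $i$ consist of a uniform sign $\xi_i$ followed by a sign of mean $b\sigma_i\xi_i$. Just after $\xi_i$, the target has mean $\Pr(J=1\mid S)\,b\sigma_i\xi_i$. At all other contexts it has mean zero.

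By the $\chi^2$ bound, the uniform model has excess loss at most $\eta b^2/2\le\varepsilon$ for every $\sigma$. For independent uniform $\sigma_i$, Pinsker's inequality shows that each block carries at least $b^2/2$ nats about $\sigma_i$. Inequality (8) gives $\mathrm{Gap}_V(\varepsilon)\ge b^2/4$.

*Part 3.* Let $\pi=\rho\lambda/8$ and $t=\lceil R/\sqrt\pi\,\rceil$. With probability $\pi$, set $S=1$ and $J=1$. Otherwise set $S=0$ and draw $J$ uniformly from $\{1,\dots,t\}$.

Then $\omega^2\le\pi+R^2/t^2\le2\pi$, so Theorem 4.1 gives $\mathrm{Err}(f)\le\rho+o(1)$. The generator $\hat p(x)=q(x,1)$ satisfies $\pi\,\mathcal G_n(p,\hat p)\le\mathcal E_n(p,q)$. Hence $\mathrm{Gap}_V(\varepsilon)\le8\varepsilon/(\rho\lambda)$. ∎
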